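# EXISTENCE THEORY FOR NONNEGATIVE-SCORE PRINCIPAL COMPONENTS: REGULAR SIMPLICES IN ISOTROPIC CONVEX SETS, AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

*Abstract:* A random vector has nonnegative, uncorrelated components exactly when a regular simplex of prescribed size fits into one of a family of convex sets. We prove that the support of every isotropic log-concave distribution, dilated by an absolute constant, contains such a simplex, and does so within every subspace. This gives a dimension-free sufficient condition for existence of the components. It differs from a necessary condition only by the constant and by the requirement of log-concavity.

For samples we find the best leading constant. Consider any $n$ points in $\mathbb R^p$ with nonsingular sample covariance, lying within Mahalanobis distance $R$ of their mean. Nonnegative, uncorrelated scores exist, and can be computed in randomised polynomial time, once the Mahalanobis length of the mean reaches $(1+\epsilon)R\{2\log(K_\epsilon n/R^2)\}^{1/2}$. For independent subgaussian sources, with $n/p$ tending to a large constant, the same threshold marks, to first order, the appearance of exact solutions that are asymptotically uncorrelated with every source.

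*Key words and phrases:* Convex body, discrepancy, log-concave distribution, negativity score, orthonormal basis, principal component analysis, rotation, stochastic localisation.

## 1. Introduction and Summary

Nonnegative-score principal component analysis (NSPCA) was introduced by Bajorski, Hall and Rubinstein (2013), henceforth BHR. It represents a random $p$-vector as $Y=\mathbf AX$, where the components of $X$ are nonnegative, uncorrelated and of unit variance. Assuming that a representation exists, BHR showed that it is unique precisely when $X$ is "wedged in" the positive orthant, and gave convergence rates for fixed $p$.

They left open the prior question of when a representation exists. They also reported that their search over rotations usually ends with no negative scores, although it can stall. One would like to know why it succeeds, whether success can be guaranteed, and whether success says anything about the sources.

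These questions reduce to fitting a regular simplex into a convex set. That problem arises in several settings.

**Example 1** (Data with a large mean). Radiances and optical densities often vary little relative to their level. The whitened data then lie in a narrow cone, and we ask how narrow it must be for some orthant to contain them.

**Example 2** (Bounded bases). When the convex set is a section of a cube, we are asking for an orthonormal basis of a subspace with uniformly small entries.

**Example 3** (Cubature). The mean and covariance of a distribution on $\mathbb R^d$ can be matched by $d+1$ equally weighted points (Stroud (1960)). These form a regular simplex after standardisation, and one wants them in, or near, the support.

There are two obvious approaches. The first is to orient the simplex at random, which loses a factor of order $(\log p)^{1/2}$ even for the cube. The second is to choose one direction at a time. For a single direction and finitely many linear constraints, the logarithm can be removed by discrepancy methods; see Spencer (1985), Gluskin (1989) and Lovett and Meka (2015). Montanari, Zhong and Zhou (2024) treat one direction for Gaussian data. The difficulty is that each choice uses up a dimension, and the last direction is forced.

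The same difficulty arises in Rudin's problem on bounded bases of homogeneous polynomials. Bourgain (2016) treated three complex variables, and Marzo and Ortega-Cerdà (2015) obtained all but a small fraction of a basis in general. Full bases were recently constructed by Gonçalves, Ferreira and Radziwiłł (2026) and Wang, Zhang and Zhu (2026), and for line bundles by Sun (2026). Those results concern the supremum norm on particular function spaces. NSPCA leads to arbitrary convex sets.

We make the following contributions.

(1) We show that every central section of the support of an isotropic log-concave distribution contains a regular simplex of the required size, up to an absolute constant. Log-concavity cannot be dropped. Conditions for existence of nonnegative-score components follow. (See Section 2.)

(2) For arbitrary data we bound the attainable negativity score, with the best possible leading constant, and attain the bound in randomised polynomial time. (See Section 3.1.)

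(3) For independent subgaussian sources with unit variances and root-mean-square mean $\kappa$, we show that wholly spurious solutions persist until $n/p=\exp[\{\tfrac12+o(1)\}\kappa^2]$, and no longer. Here $p\to\infty$ first, and then $\kappa\to\infty$. (See Section 3.2.)

## 2. Existence of Nonnegative-Score Principal Components

### 2.1. Definitions and elementary properties

Throughout, $p\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\mathbf P_F$ for the orthogonal projection onto $F$. The letters $C$ and $c$ denote positive absolute constants. A distribution is *isotropic* if it has mean zero and identity covariance matrix.

**Definition.** *Standard simplex.* Vectors $s_1,\dots,s_p$ in a $(p-1)$-dimensional Euclidean space $F$ form a standard simplex if $s_j^{\rm T}s_k=p\,\delta_{jk}-1$. Equivalently, the uniform distribution on them is isotropic in $F$.

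If $u$ is a unit vector in $\mathbb R^p$ and $s_1,\dots,s_p$ is a standard simplex in $u^\perp$, then

$$b_j=p^{-1/2}(u+s_j),\qquad 1\le j\le p,\tag{2.1}$$

are the rows of an orthogonal matrix $\mathbf B$. Every orthogonal matrix arises in this way, with $u=p^{-1/2}\sum_jb_j$.

Let $Y$ have nonsingular covariance matrix $\mathbf\Sigma$, and let $\mathcal S$ be the support of $Z=\mathbf\Sigma^{-1/2}Y$. The candidates for $X$ are the vectors $\mathbf BZ$. Hence nonnegative-score components exist if and only if, for some $u$, the closed convex set

$$\mathcal K(u)=\{s\in u^\perp:(u+s)^{\rm T}z\ge0\text{ for all }z\in\mathcal S\}$$

contains a standard simplex.

### 2.2. Simplices in isotropic convex sets

The following is our main result. All proofs are in Section 5.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mu$ be a log-concave distribution on $\mathbb R^N$ with mean zero and covariance matrix $\succeq\mathbf I$. Then every nonzero subspace of $\mathbb R^N$ has a standard simplex whose vertices satisfy $\pm s_j/C\in\operatorname{supp}\mu$.*

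The vectors $s_j-s_p/(1+p^{1/2})$, for $j<p$, are orthogonal and have length $p^{1/2}$. So every $d$-dimensional central section of an isotropic convex body contains $d$ orthogonal vectors of length $cd^{1/2}$. Coordinate sections of the cube show that this order is best possible for every $d$. In Example 3, the nodes for any log-concave distribution can be placed in its support, dilated about the mean by the factor $C$.

The theorem is false for general isotropic distributions, even with the support replaced by its convex hull. By John's theorem, each symmetric convex body in $\mathbb R^d$ has a linear image that lies in the ball of radius $d^{1/2}$ and carries an isotropic distribution. If that image contained $d$ orthogonal vectors of length $cd^{1/2}$, its Banach–Mazur distance from the cross-polytope would be at most $d^{1/2}/c$. By Szarek (1990) and duality, there are bodies for which this distance is at least of order $d^{1/2}\log d$.

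### 2.3. Conditions for existence

When $\mathcal S$ is bounded, define its width with respect to a random vector $\xi$ by

$$\omega(\xi)=E\sup_{z\in\mathcal S}\xi^{\rm T}(EZ-z).$$

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every $Y$ with nonsingular covariance matrix.*

(a) *If nonnegative-score components exist, then some $\mathcal K(u)$ carries a distribution that is isotropic in $u^\perp$. Conversely, they exist if some $C^{-1}\mathcal K(u)$ carries a log-concave distribution that is isotropic in $u^\perp$.*

(b) *Let $\mathcal S$ be bounded. If the components exist, then $\|EZ\|\ge\omega(\xi)$ for some $\xi$ with $E\xi\xi^{\rm T}=\mathbf I$. Conversely, they exist if $\|EZ\|\ge C\omega(\xi)$ for some isotropic log-concave $\xi$.*

Log-concavity is required only of an auxiliary distribution, which we are free to choose. It is not required of $Y$.

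If $p\ge3$ and the sufficient condition in (a) holds with $2C$ in place of $C$, then the simplex lies in the interior of $\mathcal K(u)$ and can be turned slightly about $u$. In that case no solution is wedged in.

## 3. Properties of Solutions Computed from Data

### 3.1. The attainable negativity score

For finitely many constraints, the unspecified constant can be replaced by the correct one.

**Theorem 3.** *For each $\epsilon\in(0,1)$ there is a constant $K=K_\epsilon$ with the following property. Let $x_1,\dots,x_n$ lie in a $(p-1)$-dimensional Euclidean space, with $\sum_ix_ix_i^{\rm T}\preceq\mathbf I$ and $\|x_i\|^2\le h\le1$. Then some standard simplex satisfies*

$$\max_{i,j}|s_j^{\rm T}x_i|\le(1+\epsilon)\{2h\log(K/h)\}^{1/2}.$$

*For fixed $\epsilon$, a randomised algorithm finds one in an expected number of real arithmetic operations that is polynomial in $n$ and $p$.*

Let $Y_1,\dots,Y_n$ have nonsingular sample covariance matrix $\widehat{\mathbf\Sigma}_Y$, computed with divisor $n-1$. Put

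$$Z_i=\widehat{\mathbf\Sigma}_Y^{-1/2}Y_i,\qquad D=\|\bar Z\|,\qquad R=\max_i\|Z_i-\bar Z\|.$$

The estimator of BHR minimises $S^*(\mathbf B)=\max_{i,j}(-b_j^{\rm T}Z_i)$ over orthogonal $\mathbf B$. We call $\mathbf B$ an *exact solution* if $S^*(\mathbf B)\le0$.

**Corollary 1.** *For each $\epsilon\in(0,1)$ there is a constant $K_\epsilon$ such that, for any such data, one can compute in randomised polynomial time an orthogonal $\mathbf B$ with*

$$p^{1/2}S^*(\mathbf B)\le(1+\epsilon)R\{2\log(K_\epsilon n/R^2)\}^{1/2}-D.\tag{3.1}$$

In the typical case $R^2\approx p$, an exact solution therefore exists once $D/p^{1/2}$ is about $\{2\log(n/p)\}^{1/2}$. The union bound for a random rotation requires about $\{2\log(np)\}^{1/2}$, which diverges even when $n/p$ is bounded.

### 3.2. The threshold for spurious solutions

Let $Y_i=\mathbf AX_i$, where $\mathbf A$ is nonsingular and the $X_i$ are independent copies of $X$. Assume that the components of $X$ are independent with unit variance, and that

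$$E\exp\{(X^{(k)}-EX^{(k)})^2/\sigma^2\}\le2,\qquad\|EX\|^2=\kappa^2p,$$

for fixed $\sigma$ and $\kappa$. The $j$th fitted component of a new observation is $w_j^{\rm T}X$, where $w_j=\mathbf A^{\rm T}\widehat{\mathbf\Sigma}_Y^{-1/2}b_j$. Thus

$$r(\mathbf B)=\max_{j,k}|w_j^{(k)}|/\|w_j\|$$

is the largest absolute correlation between a fitted component and a source.

**Theorem 4.** *Given $\epsilon\in(0,1)$ and $\sigma$, there is an $\alpha_0$ such that the following hold, with probability tending to 1, as $p\to\infty$ and $n/p\to\alpha\in[\alpha_0,\infty)$.*

(a) *If $\kappa\ge(1+\epsilon)(2\log\alpha)^{1/2}$, then some exact solution has $r(\mathbf B)\le C(p^{-1}\log\alpha)^{1/2}$.*

(b) *If $\kappa\le(1-\epsilon)(2\log\alpha)^{1/2}$, then every exact solution has $r(\mathbf B)\ge\delta$, where $\delta>0$ depends only on $\alpha$ and $\sigma$. If in addition $X$ is Gaussian, there is no exact solution.*

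The Gaussian case shows that the constant 2 in (3.1), and hence in Theorem 3, cannot be reduced. To first order, Gaussian samples are the hardest to rotate into the orthant among all data sets with $R^2\approx p$.

Part (a) covers sources that are nonnegative, independent and well grounded, for which the population solution is unique (Plumbley (2002)). Even then, below the critical sample size, the absence of negative scores does not show that any source has been found.

## 4. Scope of the Results

Theorems 1 and 2 use one recent result. There is an absolute constant $C_0$ such that, for every isotropic log-concave $\xi$ and every symmetric matrix $\mathbf H$,

$$\operatorname{var}(\xi^{\rm T}\mathbf H\xi)\le C_0\|\mathbf H\|_{\rm F}^2.\tag{4.1}$$

This was proved by Letwin (2026). It is also a special case of the Kannan–Lovász–Simonovits inequality, for which see Bizeul, Klartag and Lehec (2026). Theorems 3 and 4 do not depend on it.

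We claim no algorithm for Theorem 1, and our constants are too large for numerical use. The sufficient conditions in Theorem 2 are not necessary. For large $p$ they fail when $\mathcal S$ is a whole orthant. Theorem 4 locates the threshold to first order as $\alpha\to\infty$, and not exactly at each $\alpha$.

## 5. Appendices

Both constructions remove orthonormal vectors in stages, so that the constraints become weaker on the subspace that remains. The last vectors are still poor, but there are few of them, and they can be spread over all the vertices. We begin with that step.

### 5.1. Averaging lemma

This is Olevskii's use of the Haar system, as described by Bourgain (2016), with weights added.

**Lemma 1.** *Let $g$ be a seminorm on a space with orthonormal basis $f_1,\dots,f_{q-1}$. Let $a$ be a unit $q$-vector with $1/(2q)\le a_l^2\le2/q$ for all $l$. There are vectors $v_1,\dots,v_q$ with $v_l^{\rm T}v_m=\delta_{lm}-a_la_m$ and*

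$$g(v_l)\le5q^{-1/2}\sum_{d:\,1\le2^d<q}2^{d/2}\max_{2^d\le k<2^{d+1}}g(f_k).\tag{5.1}$$

**Proof.** Split $\{1,\dots,q\}$ into two parts whose sizes differ by at most 1, and repeat until singletons remain. When $I$ is split into $I'$ and $I''$, let $h_I$ be a unit vector in the span of $a1_{I'}$ and $a1_{I''}$ that is orthogonal to $a1_I$. These $q-1$ vectors form an orthonormal basis of $a^\perp$.

Number the split sets in order of depth. A set $I$ at depth $d$ receives a number $k(I)\in[2^d,2^{d+1})$, and each of its parts has at least $2^{-d}q/6$ elements. For $l\in I'$,

$$|h_I(l)|\le|a_l|/\|a1_{I'}\|\le5(2^d/q)^{1/2},$$

and likewise for $l\in I''$. Put $v_l=\sum_Ih_I(l)f_{k(I)}$. The inner products are as stated, and (5.1) follows because $l$ belongs to at most one set at each depth. ∎

### 5.2. Localisation lemma

In Sections 5.2–5.4, $\mathcal K=-\mathcal K$ is a closed convex set with the origin in its interior, and $g$ is the seminorm with unit ball $\mathcal K$.

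**Definition.** *Admissible subspace.* A subspace $F$ is $\rho$-admissible if there are a compactly supported, isotropic, log-concave distribution $\mu$ on some Euclidean space, and a linear map $\mathbf L$ from $F$ into that space, such that $\|\mathbf L\|\le\rho$ and

$$\mathbf Lx\in\operatorname{supp}\mu\quad\text{implies}\quad x\in\mathcal K.$$

The property passes to subspaces of $F$. Being $\rho$-admissible for $\mathcal K$ is the same as being 1-admissible for $\rho\mathcal K$.

We use the stochastic localisation of Eldan (2013). The barycentre is confined, as in Klartag (2018), and is slowed in narrow directions, in the spirit of Lovett and Meka (2015).

**Lemma 2.** *Let $F$ be 1-admissible and of dimension $k$. There are a standard Brownian motion $W_t$ in $F$ and a process $z_t\in\mathcal K\cap F$ such that*

$$c_1\mathbf P_F\preceq Ez_1z_1^{\rm T}\preceq\mathbf P_F,\qquad E\|W_t-z_t\|^2\le Ckt^3\quad(0\le t\le1),$$

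*where $c_1\in(0,1)$ is an absolute constant.*

**Proof.** We may assume that $\mathbf L^{\rm T}\mathbf L=\mathbf I$. Otherwise, replace $\mathbf Lx$ by $(\mathbf Lx,(\mathbf I-\mathbf L^{\rm T}\mathbf L)^{1/2}x)$, and $\mu$ by its product with the isotropic uniform distribution on a cube.

Let $\mu_t(dx)\propto\exp(\theta_t^{\rm T}x-\tfrac12x^{\rm T}\mathbf\Gamma_tx)\,\mu(dx)$ have mean $a_t$ and covariance matrix $\mathbf V_t$. Suppressing $t$, put

$$\mathbf M=\mathbf L^{\rm T}\mathbf V^{-1}\mathbf L,\qquad\mathbf Q=\phi(\mathbf M),\qquad\mathbf C=\mathbf V^{-1}\mathbf L\mathbf Q,$$

where $\phi(\lambda)=\min\{1,(2/\lambda)^{1/2}\}$. Starting from $\theta_0=0$ and $\mathbf\Gamma_0=0$, solve

$$d\theta=\mathbf C\,dW+\mathbf C\mathbf C^{\rm T}a\,dt,\qquad d\mathbf\Gamma=\mathbf C\mathbf C^{\rm T}dt.$$

The coefficients are locally Lipschitz, so a solution exists up to a possible explosion time. Each $\mu_t$ is log-concave, since $\mathbf\Gamma_t\succeq0$.

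Itô's formula gives $d\mu_t(x)=(x-a)^{\rm T}\mathbf C\,dW\,\mu_t(x)$, and hence $da=\mathbf L\mathbf Q\,dW$. Put $z_t=\int_0^t\mathbf Q\,dW$. Then $\mathbf Lz_t=a_t\in\operatorname{supp}\mu$, so $z_t\in\mathcal K$.

Let $\xi=\mathbf V^{-1/2}(x-a)$, where $x$ has law $\mu_t$, and write $\mathbf H(v)=\int(v^{\rm T}\xi)\,\xi\xi^{\rm T}d\mu_t$. Then $\|\mathbf H(v)\|_{\rm F}^2$ is the covariance of $v^{\rm T}\xi$ and $\xi^{\rm T}\mathbf H(v)\xi$. So (4.1) and the Cauchy–Schwarz inequality give $\|\mathbf H(v)\|_{\rm F}^2\le C_0\|v\|^2$.

The matrix $\mathbf D=\mathbf V^{1/2}\mathbf C$ satisfies $\mathbf D^{\rm T}\mathbf D=\mathbf Q\mathbf M\mathbf Q\preceq2\mathbf I$. Let $\mathbf H_l$ be $\mathbf H$ evaluated at the $l$th column of $\mathbf D$. By symmetry of third moments,

$$\sum_lv^{\rm T}\mathbf H_l^2v=\|\mathbf H(v)\mathbf D\|_{\rm F}^2\le2C_0\|v\|^2.$$

Further applications of Itô's formula give

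$$d\mathbf V=\mathbf V^{1/2}\Big(\sum_l\mathbf H_l\,dW^{(l)}-\mathbf D\mathbf D^{\rm T}dt\Big)\mathbf V^{1/2},$$

$$d\mathbf V^{-1}=\mathbf V^{-1/2}\Big\{-\sum_l\mathbf H_l\,dW^{(l)}+\Big(\mathbf D\mathbf D^{\rm T}+\sum_l\mathbf H_l^2\Big)dt\Big\}\mathbf V^{-1/2}.\tag{5.2}$$

The drift in (5.2) lies between $0$ and $C_1\mathbf V^{-1}$, where $C_1=2+2C_0$. Thus $e^{-C_1t}v^{\rm T}\mathbf V_t^{-1}v$ is a nonnegative local supermartingale for each $v$. In particular, $\mathbf V^{-1}$ is almost surely bounded on bounded time intervals. Since $\|\mathbf C\|^2\le2\|\mathbf V^{-1}\|$ and $a$ is bounded, there is no explosion.

It also follows that $E\mathbf M_t\preceq e^{C_1t}\mathbf I$. Now $(\mathbf I+\mathbf M)^{-1}\preceq\mathbf Q^2\preceq\mathbf I$, and matrix inversion is operator convex. As $Ez_1z_1^{\rm T}=\int_0^1E\mathbf Q_t^2\,dt$, the first assertion holds with $c_1=(1+e^{C_1})^{-1}$.

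For the second, write $\mathbf V^{-1/2}\mathbf L=\mathbf O\mathbf M^{1/2}$ with $\mathbf O$ an isometry, and put $\mathbf J_l=\mathbf O^{\rm T}\mathbf H_l\mathbf O$. By (5.2),

$$d\mathbf M=-\sum_l\mathbf M^{1/2}\mathbf J_l\mathbf M^{1/2}dW^{(l)}+\mathbf\Delta\,dt,\qquad0\preceq\mathbf\Delta\preceq C_1\mathbf M,\qquad\sum_l\mathbf J_l^2\preceq C_1\mathbf I.$$

Work in an eigenbasis of $\mathbf M$, with eigenvalues $1+e_i$. The symmetric array $w_{ij}=\sum_l(\mathbf J_l)_{ij}^2$ has row sums at most $C_1$. For $r=2$ and $r=4$, the drift of $\operatorname{tr}(\mathbf M-\mathbf I)^r$ is at most

$$rC_1\sum_i|e_i|^{r-1}(1+e_i)+\binom r2\sum_{i,j}\max(|e_i|,|e_j|)^{r-2}(1+e_i)(1+e_j)w_{ij}\le C\sum_i(e_i^{r-2}+e_i^r).$$

Since $\mathbf M_0=\mathbf I$, stopping, Grönwall's inequality and Fatou's lemma give first $E\operatorname{tr}(\mathbf M_t-\mathbf I)^2\le Ckt$, and then $E\operatorname{tr}(\mathbf M_t-\mathbf I)^4\le Ckt^2$, for $t\le1$. Finally, $\|\mathbf I-\mathbf Q\|_{\rm F}^2\le\operatorname{tr}(\mathbf M-\mathbf I)^4$, and Itô's isometry completes the proof. ∎

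In particular,

$$\text{every 1-admissible space of dimension }k\text{ contains a unit vector }f\text{ with }g(f)\le(c_1k)^{-1/2}.\tag{5.3}$$

### 5.3. Wide-subspace lemma

**Lemma 3.** *There are absolute constants $t_0\in(0,\tfrac14]$ and $C_2$ with the following property. If $F$ is 1-admissible of dimension $k$, $0<t\le t_0$ and $kt^2\ge1$, then $F$ has a $C_2t^{1/2}$-admissible subspace of dimension $j=\lceil kt^2\rceil$.*

**Proof.** Apply Lemma 2 independently at the times $t_l=2^{-l}t$, for $l\ge0$. This gives independent standard Gaussian vectors

$$G_l=t_l^{-1/2}y_l+r_l,\qquad y_l\in\mathcal K\cap F,\qquad E\|r_l\|^2\le Ckt_l^2.$$

Put $G_0'=G_0$, and $G_l'=G_l-2r_{l-1}$ for $l\ge1$. Then

$$\sum_l2^{-l}G_l'=t^{-1/2}\sum_l2^{-l/2}y_l\in4t^{-1/2}\mathcal K.$$

Given all variables with index below $l$, the vector $G_l'$ is $N(-2r_{l-1},\mathbf I)$. By convexity and the chain rule, the relative entropy of the law of $(G_l')$ with respect to that of $(G_l)$ is at most $2\sum_lE\|r_l\|^2\le Ckt^2$. An event that is certain under the first law therefore has probability at least $e^{-Ckt^2}$ under the second. Since $\sum_l2^{-l}G_l$ is $N(0,\tfrac43\mathbf I)$,

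$$P(t^{1/2}G_0\in4\mathcal K)\ge e^{-Ckt^2}.$$

Also $P(\|G_0\|<k^{1/2}/2)\le e^{-k/4}$. So, if $t_0$ is small, $\mathcal K$ covers a fraction at least $e^{-Cj}$ of the sphere of radius $\varrho=(tk)^{1/2}/8$ in $F$. By averaging, the same is true within some subspace $U\subseteq F$ of dimension $2j$.

Let $\mathcal V=\{x\in\mathcal K\cap U:\|x\|\le\varrho\}$, and let $\mathbf S$ be the covariance matrix of the uniform distribution on this symmetric convex body. We have

$$\operatorname{vol}(\mathcal V)\ge e^{-Cj}(\pi\varrho^2)^j/j!\ge(c/t)^j.$$

The Gaussian distribution maximises entropy for given covariance, so $\operatorname{vol}(\mathcal V)\le(2\pi e)^j(\det\mathbf S)^{1/2}$. Hence $\det(t\mathbf S)\ge c^j$.

On the other hand, $\operatorname{tr}(t\mathbf S)\le t\varrho^2\le j$, so the $j$ largest eigenvalues of $t\mathbf S$ have product at most 1. The other $j$ therefore have product at least $c^j$, and the $j$th largest is at least $c$. Take the span of the $j$ leading eigenvectors, with $\mathbf L=\mathbf S^{-1/2}$ and $\mu$ uniform on $\mathbf S^{-1/2}\mathcal V$. ∎

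### 5.4. Extraction lemma

**Lemma 4.** *There are absolute constants $C$ and $\vartheta<1$ with the following property. Every $\rho$-admissible $F$ of dimension $k\ge1$ has a proper $\vartheta\rho$-admissible subspace $F'$ whose orthogonal complement in $F$ has an orthonormal basis of vectors $f$ with $g(f)\le C\rho k^{-1/2}$.*

**Proof.** By scaling, take $\rho=1$, with witnesses $\mathbf L$ and $\mu$. Put $\beta=c_1/50$ and $\lambda=\beta/4$, and fix $t\le t_0$ such that $C_2^2t/\lambda^2\le\beta/4$. If $kt^2<1/\beta$, then $k$ is bounded, and we take $F'=\{0\}$ and use (5.3).

Otherwise, let $F_0$ be the subspace given by Lemma 3, with dimension $j$ and witnesses $\mathbf L_0$ and $\mu_0$. Then $50\le j\le k/8$, and $d=\lfloor\beta j\rfloor\ge ck$. Use (5.3) repeatedly to remove orthonormal vectors from $F\cap F_0^\perp$, until a subspace $T$ of dimension $d$ remains. All these vectors have $g\le Ck^{-1/2}$.

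We next remove vectors from $U_0=F_0\oplus T$ so that the remainder makes a definite angle with $T$. For this we use the barrier method of Batson, Spielman and Srivastava (2012). Let $m=\lfloor j/2\rfloor$, $\Delta=2\beta/m\le5\beta/j$ and $u_l=1+\beta-l\Delta$. We construct $U_0\supseteq\dots\supseteq U_m$, losing at most one dimension at each step, such that the operators $\mathbf N_l=\mathbf P_T\mathbf P_{U_l}\mathbf P_T$ on $T$ satisfy

$$\mathbf N_l\prec u_l\mathbf I,\qquad\operatorname{tr}(u_l\mathbf I-\mathbf N_l)^{-1}\le d/\beta.\tag{5.4}$$

This holds for $l=0$, where $\mathbf N_0=\mathbf I$.

Assume (5.4) for some $l<m$. The eigenvalues of $u_l\mathbf I-\mathbf N_l$ are at least $\beta/d\ge2\Delta$. Hence $\mathbf R=(u_{l+1}\mathbf I-\mathbf N_l)^{-1}$ is positive definite, and

$$\operatorname{tr}\mathbf R\le2j,\qquad\operatorname{tr}\mathbf R\le d/\beta+\Delta\operatorname{tr}\mathbf R^2.\tag{5.5}$$

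If $\operatorname{tr}\mathbf R\le d/\beta$, put $U_{l+1}=U_l$. If not, then $\operatorname{tr}\mathbf R\le\beta\operatorname{tr}\mathbf R^2$ by the Cauchy–Schwarz inequality, and so

$$\operatorname{tr}(\mathbf R^2\mathbf N_l)=u_{l+1}\operatorname{tr}\mathbf R^2-\operatorname{tr}\mathbf R\ge\tfrac12\operatorname{tr}\mathbf R^2.$$

Take the random vector $z=z_1\in\mathcal K\cap U_l$ from Lemma 2, and put $y=\mathbf P_Tz$. Then

$$Ey^{\rm T}\mathbf R^2y\ge\tfrac12c_1\operatorname{tr}\mathbf R^2,\qquad E(j+\|z\|^2+y^{\rm T}\mathbf Ry)\le5j.$$

As $c_1/(10j)\ge\Delta$, some realisation satisfies

$$y^{\rm T}\mathbf R^2y\ge\Delta\,(j+\|z\|^2+y^{\rm T}\mathbf Ry)\operatorname{tr}\mathbf R^2.\tag{5.6}$$

The vectors in $U_l$ orthogonal to both $z$ and $T$ form a space of dimension at least $j/2$. By (5.3), it contains a point $z'\in\mathcal K$ with $\|z'\|^2=c_1j/2$. Remove $f=(z+z')/\|z+z'\|$, for which $g(f)\le Ck^{-1/2}$, and put $U_{l+1}=U_l\cap f^\perp$.

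Then $\mathbf N_{l+1}=\mathbf N_l-yy^{\rm T}/\|z+z'\|^2$. By the Sherman–Morrison formula, (5.5) and (5.6),

$$\operatorname{tr}(u_{l+1}\mathbf I-\mathbf N_{l+1})^{-1}=\operatorname{tr}\mathbf R-\frac{y^{\rm T}\mathbf R^2y}{\|z+z'\|^2+y^{\rm T}\mathbf Ry}\le d/\beta.$$

This proves (5.4) for $l+1$.

Let $F'=U_m$. Since $u_m=1-\beta$, we have $\|\mathbf P_Tx\|^2\le(1-\beta)\|x\|^2$ on $F'$. Define

$$\mathbf L'x=\big(\lambda^{-1}\mathbf L_0\mathbf P_{F_0}x,\ (1-\lambda)^{-1}\mathbf L\mathbf P_Tx\big),\qquad x\in F'.$$

If $\mathbf L'x\in\operatorname{supp}(\mu_0\otimes\mu)$, then $x\in\lambda\mathcal K+(1-\lambda)\mathcal K=\mathcal K$. Moreover,

$$\|\mathbf L'\|^2\le\beta/4+(1-\beta)/(1-\beta/4)^2\le1-\beta/4.$$

So we may take $\vartheta=(1-\beta/4)^{1/2}$. ∎

### 5.5. Proofs of Theorems 1 and 2

For Theorem 1, let $\mathcal K=\{x:\pm x\in\operatorname{supp}\mu\}$. Condition $\mu\otimes\mu$ on a ball so large that the conditional mean $a$ and covariance matrix $\mathbf S$ satisfy $-a\in\operatorname{supp}(\mu\otimes\mu)$ and $\mathbf S\succeq\tfrac12\mathbf I$. Let $\mu'$ be the standardised conditional law, and put $\mathbf Lx=2\mathbf S^{-1/2}(x,-x)$.

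If $\mathbf Lx\in\operatorname{supp}\mu'$, then $2(x,-x)+a$ lies in $\operatorname{supp}(\mu\otimes\mu)$. So does its midpoint with $-a$, and therefore $x\in\mathcal K$. Thus every subspace is 4-admissible.

Starting from the given subspace, of dimension $p-1$, iterate Lemma 4. This produces dimensions $p-1=k_0>k_1>\cdots$, ending at 0, and an orthonormal basis with

$$g(f_k)\le C\vartheta^rk_r^{-1/2}\quad\text{for }k_{r+1}<k\le k_r.$$

The sum in (5.1) is at most

$$C\sum_r\vartheta^rk_r^{-1/2}\sum_{d:\,1\le2^d\le k_r}2^{d/2}\le C.$$

Apply Lemma 1 with $q=p$ and $a_l=p^{-1/2}$, and take $s_l=p^{1/2}v_l$. This proves Theorem 1.

Theorem 2(a) follows from (2.1) and Theorem 1. For the necessary condition in (b), let $\xi$ be uniform on the vectors $p^{1/2}b_j$, where $\mathbf BZ$ is nonnegative. Then $\omega(\xi)\le u^{\rm T}EZ\le\|EZ\|$.

For the sufficient condition, let $\varphi(x)=\sup_{z\in\mathcal S}x^{\rm T}(EZ-z)$, which is nonnegative and sublinear. Write $\omega=\omega(\xi)$, and condition $\xi$ on $\mathcal E=\{\varphi(\xi)\le\lambda\omega\}$, an event of probability at least $1-1/\lambda$. The conditional law is log-concave. One-dimensional marginals of $\xi$ have bounded fourth moments, so the conditional covariance is $\succeq\tfrac12\mathbf I$ when $\lambda$ is a large absolute constant.

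The conditional mean $a$ satisfies $-aP(\mathcal E)=E(\xi1_{\mathcal E^c})$, so $\varphi(-a)\le2\omega$ by Jensen's inequality. Therefore the conditional law of $2^{1/2}(\xi-a)$ satisfies the assumptions of Theorem 1 and is supported in $\{\varphi\le C\omega\}$.

Let $u=EZ/\|EZ\|$. Apply Theorem 1 to the span of $u$ and to $u^\perp$, obtaining $\varphi(u)\le C\omega$ and $\varphi(s_j)\le C\omega$. Then $(u+s_j)^{\rm T}z\ge\|EZ\|-2C\omega$ for all $z\in\mathcal S$. ∎

### 5.6. Confined-Gaussian lemma

Put $\psi(h)=\{2h\log(1/h)\}^{1/2}$. Let $\zeta_0,\dots,\zeta_m\in\mathbb R^m$ satisfy $\zeta_a^{\rm T}\zeta_b=\delta_{ab}-1/(m+1)$, so that $\sum_a\zeta_a\zeta_a^{\rm T}=\mathbf I$.

**Lemma 5.** *Given $M$ and $\gamma\in(0,\tfrac14]$, there are $\eta_0,c'>0$ with the following property. Suppose that $1\le m\le M$, and that $y_1,\dots,y_n\in\mathbb R^k$ satisfy $\sum_iy_iy_i^{\rm T}\preceq\mathbf I$ and $\|y_i\|^2\le\eta\le\eta_0$. Then there is a random $k\times m$ matrix $\mathbf G$, with an explicit log-concave density, such that*

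(i) *$|y_i^{\rm T}\mathbf G\zeta_a|\le(1+\gamma)\psi(\eta)$ for all $i$ and $a$;*

(ii) *$E\|\mathbf G^{\rm T}e\|^2\ge(1-\gamma)m$ and $E\|\mathbf G^{\rm T}e\|^4\le CM^2$ for each unit vector $e$;*

(iii) *$\|k^{-1}\mathbf G^{\rm T}\mathbf G-\mathbf I\|\le2\gamma$ with probability at least $1-e^{-c'k}/c'$.*

**Proof.** Let $v(x)=-3\log[1-\{(|x|-1)_+/\gamma\}^4]$ for $|x|<1+\gamma$, and $v=\infty$ elsewhere. This function is even and convex, and vanishes on $[-1,1]$. Also $e^{-v}$ is twice continuously differentiable, and $v''e^{-v}\le C_\gamma$. With $\tau=\psi(\eta)$, give $\mathbf G$ the density proportional to $e^{-V}$, where

$$V(\mathbf G)=\tfrac12\|\mathbf G\|_{\rm F}^2+\sum_{i,a}v(y_i^{\rm T}\mathbf G\zeta_a/\tau).$$

Property (i) is immediate.

Fix $i$ and $a$ with $y_i\ne0$. Put $\ell=\|y_i\|\,\|\zeta_a\|$ and $x_0=\tau/\ell\ge\{2\log(1/\eta)\}^{1/2}\ge1$. The density of $y_i^{\rm T}\mathbf G\zeta_a/\ell$ is proportional to $e^{-x^2/2-v(x/x_0)}w(x)$. Here $w$ is even, and is log-concave by Prékopa's theorem, so it is nonincreasing in $|x|$. Consequently

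$$Ev''(y_i^{\rm T}\mathbf G\zeta_a/\tau)\le C_\gamma\int_{x_0}^\infty e^{-x^2/2}dx\Big/\int_0^1e^{-x^2/2}dx\le2C_\gamma\eta.$$

Since $\sum_{i,a}(y_i^{\rm T}\mathbf H\zeta_a)^2\le\|\mathbf H\|_{\rm F}^2$ for every $k\times m$ matrix $\mathbf H$,

$$E\nabla^2V\preceq\{1+C_\gamma/\log(1/\eta)\}\,\mathbf I.$$

Integration by parts shows that the left side is the Fisher information for location. By the Cramér–Rao inequality, the $km$ entries of $\mathbf G$ have covariance matrix $\succeq(1-\gamma)\mathbf I$ when $\eta_0$ is small.

Because $\nabla^2V\succeq\mathbf I$, the matrix $\mathbf G$ is a 1-Lipschitz image of a standard Gaussian vector (Caffarelli (2000)). Its covariance is therefore $\preceq\mathbf I$, and its Lipschitz functions have Gaussian concentration. As $E\mathbf G=0$, this gives (ii), and also $(1-\gamma)\mathbf I\preceq k^{-1}E\mathbf G^{\rm T}\mathbf G\preceq\mathbf I$. For (iii), apply concentration to the lengths of the columns of $\mathbf G$ and of their pairwise sums, and polarise. ∎

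On the event in (iii), let $\mathbf O=\mathbf G(\mathbf G^{\rm T}\mathbf G)^{-1/2}$, which is an isometry. Then $k^{1/2}\mathbf O=\mathbf G(\mathbf I+\mathbf D)$ with $\|\mathbf D\|\le2\gamma$. Expanding $\mathbf D\zeta_a=\sum_b(\zeta_b^{\rm T}\mathbf D\zeta_a)\zeta_b$ gives the first of the bounds

$$|y_i^{\rm T}\mathbf O\zeta_a|\le\Lambda\,\psi(\eta)\,k^{-1/2},\qquad\|\mathbf O^{\rm T}e\|^2\ge\frac{\|\mathbf G^{\rm T}e\|^2}{(1+2\gamma)k},\tag{5.7}$$

where $\Lambda=(1+\gamma)\{1+2\gamma(M+1)^{1/2}\}$. The second follows directly from (iii).

### 5.7. Proofs of Theorem 3 and Corollary 1

It suffices to prove the bound $(1+\epsilon)\psi(h)$ for $h\le h_0(\epsilon)$. Applying this to the vectors $h_0^{1/2}x_i$ gives the theorem with $K=1/h_0$. We choose a large integer $M$, then a small $\gamma$, and then a small $h_0$. In particular, $\gamma\le1/30$ and $\Lambda\le2$.

*Step 1. Reduction to large $p$.* Suppose that $p\le h^{-\epsilon}/2$, and orient the simplex uniformly at random. Each vertex is subgaussian with variance parameter 1, so

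$$P\{|s_j^{\rm T}x_i|>(1+\epsilon)\psi(h)\}\le2h^{(1+\epsilon)^2h/\|x_i\|^2}\le2h^{2\epsilon}\|x_i\|^2.$$

Here we used $e^{-ar}\le e^{-a}/r$ for $a,r\ge1$. The sum over $i$ and $j$ is at most $2p^2h^{2\epsilon}\le\tfrac12$, which settles this case.

Now assume that $p>h^{-\epsilon}/2$, so that $p$ is large when $h_0$ is small. Vectors with $\|x_i\|^2\le h/p$ satisfy the bound for every standard simplex, and are discarded. At most $p^2/h\le(2p)^{2+1/\epsilon}$ remain. Let $g(x)=\max_i|x^{\rm T}x_i|$, the maximum being over these.

*Step 2. Removal of blocks.* Put $q=\lfloor p/M\rfloor$, and write $p=p_1+\dots+p_q$ with $p_l\in\{M,M+1\}$. Define

$$\eta(k)=e^{2\gamma}(k/p)^{1-3\gamma}h,\qquad k_*=\lceil p^{1/4}\rceil.$$

Starting from the whole space, we maintain a subspace $U$ with

$$\max_i\|\mathbf P_Ux_i\|^2\le\eta(\dim U).\tag{5.8}$$

(A related reduction of the norms of evaluation maps is used by Sun (2026).)

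At stage $l$, let $k_l=\dim U$. Apply Lemma 5 in $U$, with $y_i=\mathbf P_Ux_i$, $\eta=\eta(k_l)$ and $m=m_l$. Remove from $U$ the range of the resulting isometry $\mathbf O_l$. For $l\le q$ take $m_l=p_l-1$, which leaves dimension $q-1$. After that take $m_l=1$, until the dimension is $k_*$. Abandon the run if (iii) or (5.8) fails.

*Step 3. Failure is unlikely.* Fix $i$. Let $e_l$ be the direction of $\mathbf P_Ux_i$ at stage $l$, chosen arbitrarily in $U$ if that vector is zero, and put $T_l=\|\mathbf G_l^{\rm T}e_l\|^2$. By (5.7), stage $l$ multiplies $\|\mathbf P_Ux_i\|^2$ by at most $\exp[-T_l/\{(1+2\gamma)k_l\}]$.

A nonnegative variable $T$ satisfies $Ee^{-s(T-ET)}\le\exp(s^2ET^2/2)$ for $s\ge0$. Apply this conditionally at each stage, using (ii) and $\sum_lk_l^{-2}\le1/k_*$. It follows that the probability that stage $r$ is reached and

$$\sum_{l\le r}T_l/k_l<(1-\gamma)\sum_{l\le r}m_l/k_l-\gamma\tag{5.9}$$

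is at most $\exp(-c\gamma^2k_*/M^2)$. Also

$$\sum_{l\le r}m_l/k_l\ge\log\{(p-1)/k_{r+1}\}-M^2/k_*.$$

So, for large $p$, (5.8) persists unless (iii) fails or (5.9) occurs. There are only polynomially many pairs $(i,r)$, and the run therefore succeeds with probability at least $3/4$.

*Step 4. Assembly.* For $l\le q$ we have $k_l\ge p/(2M)$. Hence (5.7) gives

$$p^{1/2}g(\mathbf O_l\zeta_a)\le\Lambda e^\gamma(2M)^{3\gamma/2}\Big\{1+\frac{\log(2M)}{\log(1/h)}\Big\}^{1/2}\psi(h)\le(1+\epsilon/2)\,\psi(h).$$

For $k_*<k<q$, let $f_k$ be the unit vector removed when $\dim U=k$. Let $f_1,\dots,f_{k_*}$ be any orthonormal basis of the final $U$. By (5.7) and (5.8),

$$g(f_k)\le C(k/p)^{1/3}k^{-1/2}\psi(h)\quad(k>k_*),\qquad g(f_k)\le Cp^{-1/4}\psi(h)\quad(k\le k_*).$$

Lemma 1, with $a_l=(p_l/p)^{1/2}$, now gives vectors $v_l$ with

$$g(v_l)\le Cq^{-1/2}(M^{-1/3}+p^{-1/8})\,\psi(h).$$

Define

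$$s_{l,a}=p^{1/2}(\mathbf O_l\zeta_a+p_l^{-1/2}v_l),\qquad1\le l\le q,\quad0\le a<p_l.$$

The ranges of $\mathbf O_1,\dots,\mathbf O_q$ and the span of the $f_k$ are mutually orthogonal. Direct calculation then shows that these $p$ vectors form a standard simplex. Since $p/(p_lq)\le2$, the term in $v_l$ contributes at most $\epsilon\psi(h)/2$ to $g(s_{l,a})$ when $M$ and $p$ are large. This proves the bound.

The construction uses linear algebra and at most $p$ draws from explicit log-concave densities. Each has dimension at most $Mp$, mode at the origin, and covariance between $\tfrac12\mathbf I$ and $\mathbf I$. Such a density can be sampled to within total variation distance $1/(4p)$ in polynomial time (Lovász and Vempala (2007)). A run thus succeeds with probability at least $\tfrac12$, and we repeat until the output satisfies the bound. This proves Theorem 3.

For Corollary 1, choose a unit vector $u$ with $\bar Z=Du$. Apply Theorem 3, with $\epsilon/2$ in place of $\epsilon$, to

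$$x_i=(n-1)^{-1/2}\mathbf P_{u^\perp}(Z_i-\bar Z),\qquad h=R^2/(n-1)\le1.$$

With $b_j$ as in (2.1),

$$p^{1/2}b_j^{\rm T}Z_i\ge D-R-(n-1)^{1/2}|s_j^{\rm T}x_i|.\tag{5.10}$$

The term $R$ is absorbed by enlarging $K$. ∎

### 5.8. Proof of Theorem 4

By the standard subgaussian bounds for norms and sample covariances (Vershynin (2018, Theorems 3.1.1 and 4.6.1)), with probability tending to 1,

$$\|\widehat{\mathbf\Sigma}_X-\mathbf I\|\le C_\sigma\alpha^{-1/2},\qquad\|\bar X-EX\|\le2\alpha^{-1/2},\qquad\max_i\|X_i-EX\|\le p^{1/2}+p^{1/4}.$$

The quantities $D$ and $R$ do not depend on $\mathbf A$, and $w_j^{\rm T}\widehat{\mathbf\Sigma}_Xw_j=1$. So, for any $\gamma>0$ and all large $\alpha$,

$$|Rp^{-1/2}-1|\le\gamma,\qquad|Dp^{-1/2}-\kappa|\le\gamma(\kappa+1),\qquad\big|\|w_j\|-1\big|\le\gamma,$$

the last of these uniformly in $\mathbf B$ and $j$. We take $\gamma$ small in terms of $\epsilon$.

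For (a), let $t_1,\dots,t_p$ be the columns of $\widehat{\mathbf\Sigma}_Y^{-1/2}\mathbf A$, so that $w_j^{(k)}=b_j^{\rm T}t_k$. Their Gram matrix is $\widehat{\mathbf\Sigma}_X^{-1}\preceq2\mathbf I$. Take $u$, $x_i$ and $h$ as in the proof of Corollary 1. The vectors $2^{-1/2}x_i$ and $\tfrac12h^{1/2}\mathbf P_{u^\perp}t_k$ together satisfy the assumptions of Theorem 3, with $h/2$ in place of $h$. Hence some standard simplex has

$$|s_j^{\rm T}x_i|\le(1+\gamma)\{2h\log(2K_\gamma/h)\}^{1/2},\qquad|s_j^{\rm T}t_k|\le4\{\log(2K_\gamma/h)\}^{1/2}.$$

Note that $h\ge p/n$. For large $\alpha$, the first bound and (5.10) give $S^*(\mathbf B)\le0$. The second, with $|u^{\rm T}t_k|\le2^{1/2}$, gives the bound on $r(\mathbf B)$.

For (b), let $\mathbf B$ be an exact solution. Some row satisfies $b_j^{\rm T}\bar Z\le Dp^{-1/2}$. Put $v=w_j/\|w_j\|$ and $\tau=(1-\epsilon/2)(2\log\alpha)^{1/2}$. Since $v^{\rm T}X_i\ge0$, we have, for large $\alpha$ and all $i$,

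$$v^{\rm T}(X_i-EX)\ge-Dp^{-1/2}/\|w_j\|-\|\bar X-EX\|\ge-\tau.$$

So the half-space $\{x:v^{\rm T}(x-EX)<-\tau\}$ contains no observation.

The probability that a sample misses some half-space of mass at least $\pi_0\ge8/n$ is at most $2\{2en/(p+1)\}^{p+1}2^{-\pi_0n/2}$ (Blumer et al. (1989)). This tends to zero when $\pi_0=10\alpha^{-1}\log\alpha$ and $\alpha$ is large. Thus our half-space has mass less than $\pi_0$.

However, the standard normal tail satisfies $\Phi(-\tau)\ge2\pi_0$ for large $\alpha$. For Gaussian $X$ this is a contradiction. In general, the Berry–Esseen inequality gives

$$\pi_0\le C_\sigma\sum_k|v^{(k)}|^3\le C_\sigma\,r(\mathbf B).\qquad∎$$
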